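# Uniformly over linear plants, policy iteration tolerates a fixed evaluation error with one input but only order 1/n with two

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration for the linear quadratic regulator has been proposed as a model of motor learning because it tolerates small errors in every trial. This paper asks how large these errors may be if the guarantee must hold for all controllable continuous-time plants of order $n$, all positive definite weights, all stabilizing initial policies and all error sequences of the given size. The answer depends on the number of inputs. Suppose that the residual of each policy evaluation is at most a fraction $\varepsilon$ of the state weight and that the policy update is exact. With one input, every $\varepsilon<1/3$ is tolerated, whatever the order of the plant. With two or more inputs, the largest tolerable $\varepsilon$ is of order exactly $1/n$. For general errors, which also affect the update, the tolerance is of order at least $n^{-1/2}$, and this is sharp with four or more inputs. The impossibility results come from learning cycles of period four whose policies are all stabilizing but arbitrarily suboptimal.

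**Keywords** Policy iteration · Linear quadratic regulator · Robustness · Motor learning · Spectral factorization

## 1 Introduction

Optimal feedback control explains many features of reaching movements (Todorov and Jordan 2002), and policy iteration (Kleinman 1968) offers a way to acquire an optimal controller through practice (Jiang and Jiang 2014). Motor commands are noisy (Harris and Wolpert 1998), so the learner never evaluates its current policy exactly. Pang et al. (2022) addressed this difficulty with optimistic least-squares policy iteration (O-LSPI). Their analysis rests on a theorem of Pang et al. (2021): given a plant, a stabilizing initial gain and a target accuracy, that accuracy is eventually reached if the errors are small enough.

Related guarantees are known in discrete time (Pang and Jiang 2021; Song et al. 2024), and explicit constants are given in the preprint arXiv:2612.16097. Small-disturbance input-to-state stability holds for gradient flows (Cui et al. 2024) and for a Gauss–Newton method with gain-dependent step sizes (Cui et al. 2025). Feitzinger et al. (2009) prove convergence when the evaluation residuals shrink during the iteration. The bounds for persistent errors in these works depend on the plant. A model-free learner does not know its plant, which raises the following question: how accurate must each trial be for learning to succeed on *every* plant?

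This paper answers the question up to absolute constants for evaluation errors. With one input, any relative error below $1/3$ is tolerated in every dimension (Theorem 1). With two inputs, as in planar reaching, the tolerance falls to order $1/n$ (Theorems 2 and 3). For the general errors of Pang et al. (2022), the level $1/(100\sqrt n)$ suffices for all plants and stabilizing initial gains, and its order cannot be improved once there are four inputs. All statements concern worst-case error sequences.

The proofs use the frequency-domain form of policy iteration, which is Wilson's Newton method for spectral factorization (Wilson 1972). They also borrow the angle estimate of Helson and Szegő (1960), the Hankel bound of Glover (1984), and the geometrically spaced poles familiar from Newman (1964).

Section 2 states the results, and Sect. 3 constructs the learning cycle. Section 4 discusses their scope, and Sect. 5 concludes. The two positive theorems are proved in the appendices.

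## 2 Theory of uniform robustness

### 2.1 Problem formulation

As in Pang et al. (2022), performance is measured on the nominal system
$$\dot x=Ax+Bu,\qquad J=\int_0^\infty (x^TQx+u^TRu)\,dt,\tag{1}$$
and noise enters through the errors of the learning process. Throughout, $x\in\mathbb R^n$, $u\in\mathbb R^m$, the pair $(A,B)$ is controllable, and $Q,R>0$. Put
$$G(P)=\begin{bmatrix}Q+A^TP+PA&PB\\B^TP&R\end{bmatrix},\qquad \mathcal H(G,K)=\begin{bmatrix}I&-K^T\end{bmatrix}G\begin{bmatrix}I\\-K\end{bmatrix}.$$
A stabilizing policy $u=-Kx$ has cost $x_0^TP_Kx_0$, where $\mathcal H(G(P_K),K)=0$. The optimal gain and cost matrix are $K^*$ and $P^*$. We measure suboptimality by
$$\rho(K)=\max_{x\ne0}\frac{x^TP_Kx}{x^TP^*x},$$
with $\rho(K)=\infty$ if $K$ is not stabilizing.

The imaginary unit is $j$, and $X^H$ is the conjugate transpose of $X$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A proper rational matrix $F(z)$ is *stable* if its poles lie in $\operatorname{Re}z<0$. Formulas involving conjugates are understood on the axis $z=j\omega$, and
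$$\|F\|_\infty=\sup_\omega\|F(j\omega)\|,\qquad \|F\|_2^2=\frac1{2\pi}\int\|F(j\omega)\|_F^2\,d\omega .$$
We write $T_K=(zI-A+BK)^{-1}B$. Lyapunov equations are transferred to the axis by
$$-(A^TX+XA)=(j\omega I-A)^HX+X(j\omega I-A).\tag{2}$$
We also use the fact that a stable function of order $O(z^{-2})$ at infinity has integral zero along the axis.

### 2.2 Policy iteration with errors

In the first algorithm, only the evaluation is imprecise.

**Algorithm 1** (Policy iteration with evaluation errors)

1. Start from a stabilizing gain $K_1$, with $i=1$.
2. (Evaluation) Find a symmetric $\tilde P_i$ with $\mathcal H(G(\tilde P_i),K_i)+\Xi_i=0$.
3. (Update) Put $K_{i+1}=R^{-1}B^T\tilde P_i$, increase $i$, and return to Step 2.

Its errors have *level* $\varepsilon$ if $-\varepsilon Q\le\Xi_i\le\varepsilon Q$ for all $i$. O-LSPI with exact expectations and evaluation length $s$ is an instance of Algorithm 1, with
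$$\Xi_i=-e^{(A-BK_i)^Ts}(Q+K_i^TRK_i)e^{(A-BK_i)s}.$$

The second algorithm is the general scheme of Pang et al. (2022).

**Algorithm 2** (Policy iteration with general errors)

1. Start from a stabilizing gain $K_1$, with $i=1$.
2. (Evaluation) Find a symmetric $\hat G_i=G(P_{K_i})+\Delta G_i$.
3. (Update) Put $K_{i+1}=[\hat G_i]_{uu}^{-1}[\hat G_i]_{ux}$, increase $i$, and return to Step 2.

Its errors have *level* $\delta$ if $\|(Q\oplus R)^{-1/2}\Delta G_i(Q\oplus R)^{-1/2}\|\le\delta$ for all $i$.

The quantities $\rho,\varepsilon,\delta$ do not depend on the coordinates of $x$ and $u$. The appendices therefore take $Q=I$ and $R=I$. In that case, if $\mathcal H(G(P),K)+\Xi=0$, then $X=P-P^*$ satisfies
$$(A-BK)^TX+X(A-BK)+(K-K^*)^T(K-K^*)+\Xi=0.\tag{3}$$
In particular, $x_0^T(P_K-P^*)x_0=\int_0^\infty|(K-K^*)x|^2dt$ along the trajectory generated by a stabilizing $K$.

### 2.3 Robustness with one input

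**Theorem 1** *Let $m=1$, and let the errors in Algorithm 1 have level $\varepsilon<1/3$. For every stabilizing $K_1$, all $K_i$ are stabilizing and*
$$\limsup_{i\to\infty}\rho(K_i)\le1+\frac{4\varepsilon^2}{(1+\varepsilon)(1-3\varepsilon)}.$$

For example, evaluation errors of 10% ultimately raise the cost by at most 5.2%, on every single-input plant of any order. The proof is given in Appendix A.

### 2.4 Robustness with several inputs

**Theorem 2** *Let $m$ be arbitrary and let $K_1$ be stabilizing.*

*(i) If the errors in Algorithm 1 have level $\varepsilon\le1/(30000\,n)$, then all $K_i$ are stabilizing and $\limsup\rho(K_i)\le1+4\varepsilon$.*

*(ii) If the errors in Algorithm 2 have level $\delta\le1/(100\sqrt n)$, then all $K_i$ are well defined and stabilizing, and $\limsup\rho(K_i)\le1+1.2\,\delta^2$.*

The proof is given in Appendix B. The next theorem shows that both powers of $n$ are necessary.

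**Theorem 3** *There are absolute constants $C$ and $n_0$ such that the following holds for every $n\ge n_0$ and every $\rho_0>1$.*

*(i) There is a problem (1) of order $n$ with two inputs on which Algorithm 1, with errors of level $C/n$, has a 4-periodic orbit of stabilizing gains satisfying $\rho(K_i)>\rho_0$ for all $i$.*

*(ii) The same holds for Algorithm 2 with four inputs, $B$ of full column rank, and errors of level $C/\sqrt n$. The level may be measured in the Frobenius norm.*

Call an error level *tolerable* for $(n,m)$ if $\limsup\rho(K_i)$ has a finite bound that is valid for all problems of that size, all stabilizing $K_1$ and all errors of that level. Since zero columns can be appended to $B$, Theorems 1–3 give Table 1.

**Table 1** Supremum of the tolerable levels as $n\to\infty$

| Errors | Inputs | Tolerance |
|---|---|---|
| Evaluation | $m=1$ | at least $1/3$ |
| Evaluation | $m\ge2$ | $\Theta(1/n)$ |
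| General | $m\ge4$ | $\Theta(1/\sqrt n)$ |

## 3 An example: a learning cycle with two inputs

For a 4-periodic sequence of square matrices $F_k$, define
$$\Phi_k[F]=F_{k+1}^HF_k+F_k^HF_{k+1}-F_k^HF_k.\tag{4}$$
As Sect. 3.4 shows, transfer matrices $F_k$ describe a cycle of Algorithm 1 with small errors if the four functions $\Phi_k[F]$ are nearly equal. The cycle is very suboptimal if they are also nearly singular at some frequency while the $F_k$ are not. In Sects. 3.1–3.3, all implied constants are absolute.

### 3.1 A cycle of constant matrices

Let $(c_0,c_1,c_2,c_3)=(-j,1,j,1)$.

**Lemma 1** *There is a 4-periodic sequence of $2\times2$ matrices $M_k(s,r)$, polynomial in $(s,r)$ with complex coefficients and total degree at most five, such that:*

*(a) $M_k(s,0)=\begin{bmatrix}1&-s\bar c_k\\ sc_k&1\end{bmatrix}$.*

*(b) For all complex $s,r$, the $(1,1)$ entry of $\Phi_k[M]$ is $1-|s|^2$.*

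*(c) For real $s$ and $r\ge0$,*
$$\Phi_k[M]=\operatorname{diag}\big(1-s^2,\ (1-s^2)\varphi(r)+8s^2r^3(1+4r)^2\big),$$
*where $\varphi$ is a real polynomial, independent of $k$, with $\varphi(0)=1$.*

*Proof* For scalar sequences write $[x,y]_k=\bar x_{k+1}y_k+\bar x_ky_{k+1}-\bar x_ky_k$. Then $[c,c]_k=-1$ and $[1,y]_k=y_{k+1}$. Given a sequence $d$, put
$$g_{k+1}=[c,d]_k,\qquad M_k=\begin{bmatrix}1&-sg_k\\sc_k&d_k\end{bmatrix}.$$
The entries $(1,1)$, $(1,2)$ and $(2,2)$ of $\Phi_k[M]$ are
$$1-|s|^2,\qquad(\bar s-s)g_{k+1},\qquad[d,d]_k+|s|^2[g,g]_k .$$

Take $d_0=a+jb$, $d_1=p+jq$ and $d_{k+2}=\bar d_k$, with $a,b,p,q$ real. Then $g_{k+2}=\bar g_k$ and
$$g_0=(a-p+q)+j(b+p+q),\qquad g_1=(a+b-q)+j(b+p-a).$$
With $w=b+p$ and $e=a+q-w$, expansion gives
$$\begin{aligned}
[d,d]_0-[d,d]_1&=w^2+q^2-a^2-2b(w-2q),\\
[d,d]_0+[g,g]_0&=-4eq,\\
[d,d]_1+[g,g]_1&=4e(w+q)-8q^2.
\end{aligned}$$
The indices 2 and 3 repeat these values. Choose
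$$q=-r,\quad w=1+2r,\quad a=1+3r+2r^2,\quad b=-\frac{r(1+4r+6r^2+2r^3)}{1+4r}.$$
Then $e=2r^2$, the first expression vanishes, and the other two equal $8r^3$.

Finally, multiply $d$ by $1+4r$. This makes $d_k$ and $g_k$ polynomials in $r$ of degree at most four, which we extend to complex $r$. At $r=0$ we have $d_k=1$ and $g_k=\bar c_k$. ∎

Thus the four matrices $\Phi_k[M]$ agree for real parameters. For $r>0$, exactly one eigenvalue vanishes at $s=1$.

### 3.2 Two filters

We shall replace the real parameters by a transfer function that is almost real on the axis, and the constant $j$ by a real rational function. For an integer $N\ge1$, let $\sigma_l=2^{l-2N}$ and
$$\psi(z)=\sum_{l=1}^N\frac{2l-1}{N^2}\,\frac{\sigma_l}{z+z^{-1}+\sigma_l},\qquad h(z)=\frac{3y+y^3}{2},\quad y=\frac{z-1}{z+1}.$$
Both functions are real and stable, $\psi(\infty)=0$, $\psi(j)=1$, and $\|h\|_\infty\le2$. Put
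$$\alpha=\operatorname{Re}\psi(j\omega),\qquad\beta=\frac1{1+\omega^2}.$$

**Lemma 2** *On $\operatorname{Re}z\ge0$ we have $|\psi|^2\le\operatorname{Re}\psi$ and $|(z+z^{-1})\psi|\le2^{-N}$. For $z=j\omega$ with $\omega>0$,*
$$|\psi|\,|\operatorname{Im}\psi|\le\frac{105}{N}\,\beta\sqrt{1-\alpha},\qquad|\psi|^2|h-j|\le3\cdot4^{-N}\beta(1-\alpha).\tag{5}$$

*Proof* If $\operatorname{Re}z\ge0$, then $\zeta=z+z^{-1}$ has nonnegative real part. Hence $\sigma_l/(\zeta+\sigma_l)$ lies in the disc with diameter $[0,1]$, and $|\zeta/(\zeta+\sigma_l)|\le1$. The weights $(2l-1)/N^2$ sum to one, which proves the first two claims.

On the axis put $\nu=\omega-\omega^{-1}$ and $s_l=|\nu|/\sqrt{\nu^2+\sigma_l^2}$. Let $J$ be the largest index with $\sigma_J\le|\nu|$, or $J=1$ if there is none. Since $s_l$ decreases with $l$,
$$1-\alpha=\sum_l\frac{2l-1}{N^2}s_l^2\ge\frac{J^2s_J^2}{N^2}.$$
If $|\nu|\ge\sigma_1$, then $s_J\ge1/\sqrt2$. Otherwise $s_J\ge|\nu|/(\sqrt2\sigma_1)$. In both cases
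$$\frac{\sigma_l|\nu|}{\nu^2+\sigma_l^2}\le\min\Big(\frac{\sigma_l}{|\nu|},\frac{|\nu|}{\sigma_l}\Big)\le3\cdot2^{-|l-J|}s_J .$$
As $\sum_l(2l-1)2^{-|l-J|}\le7J$, it follows that
$$|\operatorname{Im}\psi|\le\frac{21Js_J}{N^2}\le\frac{21}{N}\sqrt{1-\alpha}.$$
This gives the first inequality in (5) for $\omega\le2$, where $\beta\ge1/5$.

A termwise comparison gives
$$\nu^2|\psi|^2\le\nu^2\alpha\le4^{-N}(1-\alpha).$$
This settles the case $\omega\ge2$, where $\nu^{-2}\le3\beta$. It also gives the second inequality in (5), because $h-j=(y-j)^2(y+2j)/2$ and $|y-j|^2=2(\omega-1)^2\beta\le2\nu^2\beta$. ∎

### 3.3 A cycle of transfer matrices

Write $M_k=M_k'+jM_k''$, where $M_k'$ and $M_k''$ have real coefficients. For $\tau\in(0,1)$ and a small constant $r_0\in(0,1]$, define
$$F_k(z)=M_k'(\tau\psi^2,r_0\psi^2)+h\,M_k''(\tau\psi^2,r_0\psi^2).$$
These are real stable matrices with $F_k(\infty)=I$ and $(1,1)$ entry equal to one. They are bounded uniformly in $\tau$ and have the common denominator
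$$\pi(z)=(z+1)^3\prod_{l=1}^N(z^2+\sigma_lz+1)^{10}.$$
On the axis put $\Phi_k=\Phi_k[F]$ and
$$\Lambda=\beta\operatorname{diag}(1-\alpha,1),\qquad E=\operatorname{diag}(1-\tau^2|\psi|^4,1).$$
Note that $E\ge\Lambda$ and $E\ge(1-\tau^2)I$.

**Lemma 3** *There are positive absolute constants $r_0,\gamma,C_1,N_0$ such that, for $N\ge N_0$ and all $\tau\in(0,1)$:*

*(a) $\det F_k(z)\ne0$ for $\operatorname{Re}z\ge0$.*

*(b) $\Phi_k\ge\gamma E$ and $\pm(\Phi_k-\Phi_0)\le(C_1/N)\Lambda$ on the axis.*

*(c) The $(1,1)$ entry of $\Phi_k(j)$ is $1-\tau^2$.*

*Proof* (a) If $r_0$ is replaced by zero, Lemma 1(a) shows that the determinant is $1+\tau^2\psi^4$ or $1-h^2\tau^2\psi^4$. The function $(1+h^2)/(z+z^{-1})$ is stable, since $h(\pm j)=\pm j$. Lemma 2 therefore gives
$$\det F_k=1+\tau^2\psi^4+O(r_0+2^{-N})$$
on the closed right half-plane. If $\operatorname{Re}\psi^4<0$, then $|\arg\psi|>\pi/8$, so $|\psi|^4\le\cos^4(\pi/8)<3/4$. Thus $\operatorname{Re}(1+\tau^2\psi^4)\ge1/4$, and (a) holds for small $r_0$ and large $N$. Fix such an $r_0$, small enough that also $\varphi\ge1/2$ on $[0,r_0]$.

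(b) By conjugation and continuity, it suffices to consider $\omega>0$. Put $t=|\psi|^2$ and $\Phi^\circ=\Phi_k[M(\tau t,r_0t)]$. By Lemma 1(c), this matrix is diagonal and independent of $k$. Its second diagonal entry is at least $1/4$ if $\tau^2t^2\le1/2$, and at least $r_0^3$ otherwise. Hence $\Phi^\circ\ge2\gamma E$ for an absolute constant $\gamma>0$.

We pass from $M_k(\tau t,r_0t)$ to $F_k(j\omega)$ in two steps.

First replace $t$ by $\psi^2$. Since $|\psi^2-t|=2|\psi||\operatorname{Im}\psi|$, the entries of (4) change by $O(\beta\sqrt{1-\alpha}/N)$. By Lemma 1(b), the $(1,1)$ entry does not change at all.

Next replace $j$ by $h$. Since $M_k''(0,0)=0$, the entries change by $O(|\psi|^2|h-j|)$, which is $O(\beta(1-\alpha)/N)$.

Together these estimates give $\pm(\Phi_k-\Phi^\circ)\le O(1/N)\Lambda$, which proves (b). At $\omega=1$ both changes vanish and $t=1$, which proves (c). ∎

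### 3.4 Proof of Theorem 3

Let $N=\lfloor(n-6)/40\rfloor$ and $\kappa=C_1/N$. Take $n$ so large that $N\ge N_0$ and $\kappa\le\gamma/4$.

*State space.* Put
$$\Pi=\operatorname{diag}\big(\pi,\ (z+1)^{n-40N-6}\pi\big).$$
Let $(A_0,B)$ be the direct sum of the controllable companion realizations of the two diagonal entries, and let $T=(zI-A_0)^{-1}B$. The matrix $A_0$ is Hurwitz and has order $n$. The map $Y\mapsto YT$ is injective. Every real proper matrix $H\Pi^{-1}$ with polynomial $H$ can be written as $D+YT$. In particular, $F_k=I+Y_kT$.

We use the polynomial spectral factorization theorem (Youla 1961): a real $2\times2$ polynomial matrix $S$ with $S(-z)^T=S(z)$ and $S(j\omega)\ge0$ equals $H(-z)^TH(z)$ for a real $2\times2$ polynomial matrix $H$. Consequently, if a real proper $\Psi$ is positive semidefinite on the axis and $\Pi(-z)\Psi(z)\Pi(z)$ is polynomial, then
$$\Psi=(D+YT)^H(D+YT),\qquad D^TD=\Psi(\infty).\tag{6}$$
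The rational extensions of $\Phi_k$, $\Lambda$ and $T^HQT$ all meet the polynomial condition.

*The weights.* By Lemma 3(b) and (6), there are $Z_k\in\mathbb R^{2\times n}$ with
$$T^HZ_k^TZ_kT=\Phi_k-\Phi_0+\kappa\Lambda\le2\kappa\Lambda .$$
Define
$$\Xi_k=Z_k^TZ_k,\qquad Q=\frac{\gamma}{16\kappa}\sum_{k=0}^3\Xi_k+\eta I,\qquad R=I .$$
Then $0\le\Xi_k\le\varepsilon Q$ with $\varepsilon=16\kappa/\gamma=O(1/n)$. Moreover,
$$\Psi:=\Phi_0-\kappa\Lambda-T^HQT\ge\frac\gamma4E-\eta T^HT .$$
Choose $\eta\in(0,1]$, depending on $\tau$, so that $\Psi\ge0$. Since $\Psi(\infty)=I$, the matrix $D$ in (6) is orthogonal, and we may write $\Psi=V^HV$ with $V=I-LT$. Thus
$$\Phi_k=T^H(Q+\Xi_k)T+V^HV.\tag{7}$$

*The cycle.* Put $A=A_0+BL$ and $K_k=L+Y_k$. The pair $(A,B)$ is controllable. The characteristic polynomial of $A-BK_k=A_0-BY_k$ is $\det(zI-A_0)\det F_k(z)$, so $K_k$ is stabilizing by Lemma 3(a).

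Let $\tilde P_k$ be the evaluation of $K_k$ with error $\Xi_k$, and put $K^+=B^T\tilde P_k$. Multiply the evaluation equation by $T^H$ on the left and by $T$ on the right. By (2),
$$F_k^HK^+T+(K^+T)^HF_k=T^H(Q+\Xi_k)T+(K_kT)^HK_kT .$$
Set $F^+=V+K^+T$ and substitute $K_kT=F_k-V$. By (7),
$$F_k^HF^++(F^+)^HF_k-F_k^HF_k=\Phi_k .$$
Comparison with (4) shows that the stable, strictly proper function $(F^+-F_{k+1})F_k^{-1}$ has zero Hermitian part on the axis. It is therefore zero, and $K^+=K_{k+1}$. The four gains form an orbit of Algorithm 1.

*The cost.* Keep $n$ fixed and let $\mu=\sqrt{1-\tau^2}\to0$. Implied constants may now depend on $n$. The functions $Y_kT$, $Z_kT$ and $LT$ are bounded uniformly in $\tau$. By injectivity, so are the matrices $Y_k,Z_k,L$, and hence also $A,K_k,Q$.

Let $e_1=(1,0)^T$ and $v_0=T(j)e_1$. By (7) and Lemma 3(c),
$$v_0^HQv_0+|e_1-Lv_0|^2\le\mu^2.$$
Put $v=T(j-\mu)e_1=v_0+O(\mu)$. The pair
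$$x(t)=e^{(j-\mu)t}v,\qquad u(t)=e^{(j-\mu)t}(e_1-Lv)$$
solves (1), and its running cost is $O(\mu^2)e^{-2\mu t}$. Applying optimality to its real and imaginary parts gives $v^HP^*v=O(\mu)$.

On the other hand, $K_kv_0=F_k(j)e_1-(e_1-Lv_0)$ has norm at least $1-\mu$. Since $K_k$ and $A-BK_k$ are bounded,
$$v^HP_{K_k}v\ge\int_0^\infty|K_ke^{(A-BK_k)t}v|^2dt$$
stays bounded away from zero. Hence $\rho(K_k)\to\infty$ for each $k$, which proves (i).

*General errors.* Replace $B$ by $[B\ \ 0]\in\mathbb R^{n\times4}$ and take $R=I_4$. This leaves $P^*$ unchanged. The gain $[K_k^T\ Z_k^T]^T$ has the exact cost matrix $\tilde P_k\ge P_{K_k}$, and its exact update is $[K_{k+1}^T\ 0]^T$.

These gains therefore form an orbit of Algorithm 2 if $[\Delta G_k]_{ux}=[0\ Z_{k+1}^T]^T$ and the diagonal blocks of $\Delta G_k$ vanish. The normalized error has Frobenius norm at most $2\sqrt\varepsilon=O(n^{-1/2})$.

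With the four gains held fixed, both $\rho$ and the errors needed to sustain the cycle depend continuously on the input matrix. A small perturbation gives that matrix full column rank while preserving controllability and stability. This proves (ii). ∎

## 4 Discussion

### 4.1 Robust reinforcement learning

In Theorem 1 of Pang et al. (2022), the admissible error depends on the plant and on the initial gain. When accuracy is measured by the cost ratio, Theorem 2(ii) replaces both dependences by the order $n$. Theorem 3(ii) shows that no bound valid for all numbers of inputs can have a better dependence on $n$. This is consistent with their theorem, because the plant in our example changes with $\rho_0$.

### 4.2 The role of the second input

The proofs suggest the following interpretation. With one input, a frequency at which learning is slow also receives little evaluation error, and inequality (11) below balances the two effects.

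With two inputs, an error can couple a slow direction to a fast one. The off-diagonal error in Lemma 3 only has to be small compared with the geometric mean of the diagonal entries, which is of order $\sqrt{1-s}$ near $s=1$. Since $\int_0^1(1-s)^{-1/2}ds$ is finite, $O(1/\varepsilon)$ time scales suffice to reach the singular point.

### 4.3 Limitations

The errors in Theorem 3 are periodic and deliberately chosen, and learning starts on the cycle. We do not claim that random motor noise, or the truncation in O-LSPI, produces this pattern. The constants are not optimized, so the example says nothing about the six-state arm model of Pang et al. (2022). Theorems 1 and 2 are asymptotic in the number of trials. The best constant in Theorem 1, and the exact tolerance of Algorithm 2 for $m\le3$, are not determined here.

## 5 Conclusion

We have studied the worst-case error that policy iteration tolerates uniformly over continuous-time linear quadratic problems of order $n$. For evaluation errors measured against the state weight, the tolerance is at least $1/3$ with one input and of order $1/n$ with two or more. For general errors and at least four inputs, it is of order $n^{-1/2}$. A guarantee for multi-input motor learning by policy iteration that is independent of the plant and its order must therefore use more about the errors than their size.

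## Appendix A Proof of Theorem 1

Step $i$ of Algorithm 1 is an exact step of Kleinman's algorithm for the weight $I+\Xi_i>0$. Hence $\tilde P_i>0$ and all gains are stabilizing (Kleinman 1968).

*Frequency-domain form.* Fix $x_0\in\mathbb R^n$ with $x_0^TP^*x_0=1$. Put
$$A_*=A-BK^*,\quad T=T_{K^*},\quad\hat x=(zI-A_*)^{-1}x_0,\quad Y_i=K_i-K^*,\quad X_i=\tilde P_i-P^*,$$
and
$$f_i=1+Y_iT,\quad c_i=\frac{f_{i+1}}{f_i},\quad s_i=Y_i\hat x,\quad e_i=T^H\Xi_iT,\quad\xi_i=T^H\Xi_i\hat x .$$
Both $f_i$ and $1/f_i=1-Y_iT_{K_i}$ are stable. The Riccati equation and (2) give $|T|^2+|1-K^*T|^2=1$. Therefore
$$|e_i|\le\varepsilon|T|^2\le\varepsilon,\qquad|\xi_i|\le\varepsilon|\hat x| .$$
Also $\|\hat x\|_2\le1$, and the excess cost is
$$x_0^T(P_{K_i}-P^*)x_0=\|s_i/f_i\|_2^2.\tag{8}$$

Since $Y_{i+1}=B^TX_i$, equation (3) reads
$$-(A_*^TX_i+X_iA_*)=\Xi_i+Y_i^TY_i-Y_i^TY_{i+1}-Y_{i+1}^TY_i .$$
Multiply it by $T^H$ on the left, and by $\hat x$ or $T$ on the right. By (2),
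$$s_{i+1}=(1-\bar c_i)s_i+\frac{\xi_i-T^HX_ix_0}{\bar f_i},\tag{9}$$
$$c_i+\bar c_i-1=\frac{1+e_i}{|f_i|^2}.\tag{10}$$

*A pointwise estimate.* By (10), there are angles $\vartheta_i(\omega)\in(0,\pi/2]$ with
$$\cos\vartheta_i=\frac{|1-c_i|}{|c_i|},\qquad\sin^2\vartheta_i=\frac{1+e_i}{|f_{i+1}|^2}.$$
Put $\theta=2\varepsilon/(1-\varepsilon)<1$ and $p_i=\prod_{k=2}^i\cos\vartheta_k$. Suppose that, at some frequency, a sequence $y_i$ and a number $a\ge0$ satisfy
$$|y_{i+1}|\le|y_i|\cos\vartheta_i+\frac{\varepsilon a}{|f_if_{i+1}|}.$$
We claim that
$$|y_{i+1}|\le p_i|y_2|+\tfrac12\theta a(1+\cos\vartheta_i)\le p_i|y_2|+\theta a.\tag{11}$$
The claim is trivial for $i=1$. For $i\ge2$, we have $\varepsilon/|f_if_{i+1}|\le\frac12\theta\sin\vartheta_{i-1}\sin\vartheta_i$. The induction step then follows from
$$(1+\cos\vartheta_{i-1})\cos\vartheta_i+\sin\vartheta_{i-1}\sin\vartheta_i\le1+\cos\vartheta_i .$$

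*The initial condition is forgotten.* We show that $\|p_i\|_\infty\to0$. Since $c_i-1=(K_{i+1}-K_i)T_{K_i}$, integration of (10) gives
$$(K_{i+1}-K_i)B=\frac1{2\pi}\int\Big(\frac{1+e_i}{|f_i|^2}-1\Big)d\omega .$$
For $i\ge2$, we have $|f_i|^2\ge1+e_{i-1}$, so the integrand is at most the integrable function $\theta|T|^2$.

Suppose that $\|Y_i\|\to\infty$. Every subsequence has a further subsequence along which $Y_i/\|Y_i\|\to Y\ne0$. By controllability $YT\not\equiv0$, so the integrand tends to $-1$ almost everywhere along it. Fatou's lemma now gives $(K_{i+1}-K_i)B\to-\infty$. This contradicts $K_{i+1}B=B^T\tilde P_iB\ge0$.

Hence $\|f_i\|_\infty$ is bounded along a subsequence. Infinitely many factors of $p_i$ are then bounded away from one, uniformly in $\omega$, and $\|p_i\|_\infty\to0$.

*Two auxiliary sequences.* Starting from $\chi_1=s_1/f_1$ and $b_1=0$, define
$$\chi_{i+1}=\frac{1-\bar c_i}{c_i}\chi_i+\frac{\xi_i}{\bar f_if_{i+1}},\qquad b_{i+1}=c_i(1-c_i)b_i+c_i .$$
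Each $b_i$ is stable. By (10), the quotient $q_i=b_i/|f_i|^2$ satisfies
$$q_{i+1}-1=\frac{1-c_i}{\bar c_i}(q_i-1)-\frac{e_i}{f_i\bar f_{i+1}}.$$
Apply (11) to $\chi_i$ with $a=|\hat x|$, and to $q_i-1$ with $a=1$. This gives
$$\|\chi_i\|_2\le\theta+o(1),\qquad\|q_i-1\|_\infty\le\theta+o(1).\tag{12}$$
The first bound is uniform in the normalized $x_0$, because $\chi_2$ is linear in $x_0$.

By (9), the function $g_i=f_i\chi_i-s_i$ satisfies $g_1=0$ and
$$g_{i+1}=(1-\bar c_i)g_i+T^HX_ix_0/\bar f_i .$$
Thus $\bar g_i$ is the restriction to the axis of a stable, strictly proper function.

*The angle estimate.* Fix $\theta'\in(\theta,1)$ and take $i$ so large that $|q_i-1|\le\theta'$. Then $|1-(1-\theta'^2)/q_i|\le\theta'$. Moreover, $\operatorname{Re}b_i$ is bounded below by a positive constant on the axis, hence also in the right half-plane. So $1/b_i$ is stable, and $\int s_i\bar g_i/b_i\,d\omega=0$. Consequently
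$$\Big|\frac1{2\pi}\int\frac{s_i\bar g_i}{|f_i|^2}d\omega\Big|=\Big|\frac1{2\pi}\int\frac{s_i\bar g_i}{|f_i|^2}\Big(1-\frac{1-\theta'^2}{q_i}\Big)d\omega\Big|\le\theta'\Big\|\frac{s_i}{f_i}\Big\|_2\Big\|\frac{g_i}{f_i}\Big\|_2 .$$
Since $\chi_i=s_i/f_i+g_i/f_i$, it follows that
$$\|\chi_i\|_2^2\ge(1-\theta'^2)\|s_i/f_i\|_2^2 .$$
Combine this with (8) and (12), and let $\theta'\downarrow\theta$. We obtain $\limsup\rho(K_i)\le1+\theta^2/(1-\theta^2)$, which is the stated bound. ∎

## Appendix B Proof of Theorem 2

We prove (ii) first. The plan is to construct a reference sequence that is driven by the same errors and stays near the optimum, and then to show that the true sequence approaches it.

### B.1 A norm adapted to the order of the plant

Let $\mathcal S$ be the space of real, stable, strictly proper $m\times m$ matrices. Let $P_\pm$ be the projections of $L^2$ onto the Hardy spaces $H^2_\pm$ of the right and left half-planes. For $f\in\mathcal S$, let $\lambda(f)$ be the trace norm of the Hankel operator $\phi\mapsto P_+(f\phi)$ on $H^2_-$. We use the bound $\|f\|_\infty\le2\lambda(f)$ of Glover (1984). If $f$ has a realization of order $n$, its Hankel operator has rank at most $n$, so $\lambda(f)\le n\|f\|_\infty$.

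For $f,g\in\mathcal S$, let $[f^Hg]_+\in\mathcal S$ denote the stable part of $f^Hg$. Thus
$$f^Hg=[f^Hg]_++[g^Hf]_+^H.\tag{13}$$

**Lemma 4** *There is a norm $\|\cdot\|_\diamond$ on $\mathcal S$ such that*
$$\|f\|_\infty\le\tfrac12\|f\|_\diamond,\qquad\|fg\|_\diamond\le\|f\|_\diamond\|g\|_\diamond,\qquad\|[f^Hg]_+\|_\diamond\le\|f\|_\diamond\|g\|_\diamond .$$
*If $f$ has a realization of order $n$, then $\|f\|_\diamond\le4\sqrt n\|f\|_\infty$.*

*Proof* Define
$$\|f\|_\diamond=4\inf_{f=w+e}\Big\{\max\big(\sqrt n\|w\|_\infty,\ \lambda(w)/\sqrt n\big)+\lambda(e)\Big\},\qquad w,e\in\mathcal S .$$
The first and last claims are immediate.

For $\phi\in H^2_-$, we have
$$P_+(fg\phi)=fP_+(g\phi)+P_+(fP_-(g\phi)),\qquad P_+([f^Hg]_+\phi)=P_+(f^HP_+(g\phi)).$$
Therefore
$$\lambda(fg)\le\|f\|_\infty\lambda(g)+\lambda(f)\|g\|_\infty,\qquad\lambda([f^Hg]_+)\le\|f\|_\infty\lambda(g).$$

By bilinearity, it suffices to consider factors of two kinds. Let $w,w'$ satisfy $\|\cdot\|_\infty\le n^{-1/2}$ and $\lambda\le\sqrt n$. Let $e,e'$ satisfy $\lambda\le1$, and hence $\|\cdot\|_\infty\le2$.

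- The functions $ww'$, $ee'$, $[w^Hw']_+$, $[w^He]_+$ and $[e^He']_+$ have $\lambda\le4$.
- The functions $we$ and $ew$ have $\|\cdot\|_\infty\le2/\sqrt n$ and $\lambda\le3\sqrt n$.
- The function $[e^Hw]_+$ has $\lambda\le2\sqrt n$. By (13), its supremum norm is at most $\|e^Hw\|_\infty+2\lambda([w^He]_+)\le4/\sqrt n$.

In every case the infimum in the definition is at most 4. This proves the two product inequalities. ∎

### B.2 The iteration in the frequency domain

Put $P_i=P_{K_i}$, $L_i=B^TP_i$ and $Z_i=K_{i+1}-L_i$. The matrix $I+[\Delta G_i]_{uu}$ is invertible, and $Z_i=[\Delta G_i]_{ux}-[\Delta G_i]_{uu}K_{i+1}$. Hence
$$Z_i^TZ_i\le\delta^2(I+K_{i+1}^TK_{i+1}).\tag{14}$$
Completing the square gives
$$\mathcal H(G(P_i),K_{i+1})=Z_i^TZ_i-(K_i-L_i)^T(K_i-L_i),$$
so that
$$(A-BK_{i+1})^TP_i+P_i(A-BK_{i+1})\le-(1-\delta^2)(I+K_{i+1}^TK_{i+1}).\tag{15}$$
By induction, every $K_i$ is stabilizing. The same argument with $Z_i=0$ shows that $L_i$ is stabilizing.

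Let $S_i=Z_iT_{K_{i+1}}$. For a unit vector $v$, put $x=T_{K_{i+1}}(j\omega)v$ and $\ell^2=|x|^2+|K_{i+1}x|^2$. By (2), (14) and (15),
$$(1-\delta^2)\ell^2\le2\operatorname{Re}v^HL_ix\le2(1+\delta)\ell .$$
Therefore
$$\|S_i\|_\infty\le\frac{2\delta}{1-\delta}\le0.021,\qquad\|S_i\|_\diamond\le\frac{8\sqrt n\,\delta}{1-\delta}\le0.081 .$$

For stabilizing gains, let $F(L,K)=I+(L-K)T_K$. The identity $T_K=T_LF(L,K)$ gives $F(K',L)F(L,K)=F(K',K)$. Put $W_i=F(K^*,K_i)$ and $C_i=F(L_i,K_i)$, and note that $F(L_i,K_{i+1})=I-S_i$. Then
$$C_i+C_i^H-I=W_i^HW_i,\qquad W_{i+1}=W_iC_i^{-1}(I-S_i).\tag{16}$$
The first identity is (3) with $\Xi=0$, multiplied by $T_{K_i}^H$ and $T_{K_i}$. With $N_i=I-C_i^{-1}$, it implies
$$(W_iC_i^{-1})^H(W_iC_i^{-1})=I-N_i^HN_i.\tag{17}$$
In particular, $\|N_i\|_\infty\le1$ and $\|W_iC_i^{-1}\|_\infty\le1$.

### B.3 The reference sequence

Starting from $Y_1=0$, define
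$$\tilde W_i=I+Y_i,\qquad\tilde C_i=\tilde W_i+[Y_i^HY_i]_+,\qquad Y_{i+1}=-S_i-[Y_i^HY_i]_+\tilde C_i^{-1}(I-S_i).$$
Suppose that $Y_i\in\mathcal S$ and $\|Y_i\|_\diamond\le0.1$. Then $\|\tilde C_i-I\|_\diamond\le0.11$, so $\tilde C_i^{-1}-I$ belongs to $\mathcal S$. The identity
$$\tilde C_i^{-1}-I=-(\tilde C_i-I)-(\tilde C_i-I)(\tilde C_i^{-1}-I)$$
gives $\|\tilde C_i^{-1}-I\|_\diamond\le0.11/0.89$. Hence
$$\|Y_{i+1}\|_\diamond\le0.081+\frac{0.01\cdot1.081}{0.89}<0.1 .$$

The sequence is therefore well defined, and it satisfies (16) and (17) with tildes. Put $\tilde N_i=I-\tilde C_i^{-1}$ and $\Gamma_i=(\tilde W_i^H\tilde W_i)^{-1}$. Since $\|Y_i\|_\infty\le0.05$ and $\|\tilde C_i-I\|_\infty\le0.055$, we have
$$\|\tilde N_i\|_\infty\le0.059,\qquad\|\Gamma_i-I\|_\infty\le1/9,\tag{18}$$
and $\tilde W_i^{-1}$ is stable.

### B.4 Global attraction

Define
$$H_i=W_i\tilde W_i^{-1},\qquad V_i=\|I-H_i\|_2^2,\qquad D_i=C_i-\tilde C_i,\qquad M_i=C_i^{-1}D_i .$$
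We omit the index $i$ for the moment. By (16), $H_{i+1}=H-J$ with $J=WM\tilde W^{-1}$. Thus
$$V_{i+1}-V_i=\frac1{2\pi}\int\big[\operatorname{tr}J^HJ+2\operatorname{Re}\operatorname{tr}(J-H^HJ)\big]d\omega .$$
Use $CM=D$ and $W^HW=C+C^H-I=\Gamma^{-1}+D+D^H$. These give
$$\operatorname{tr}J^HJ=2\operatorname{Re}\operatorname{tr}(\Gamma D^HM)-\operatorname{tr}(\Gamma M^HM),$$
$$\operatorname{tr}H^HJ=\operatorname{tr}M+\operatorname{tr}\big(\Gamma(D+D^H)M\big).$$
The functions $J-M$ and $DM$ are stable and $O(z^{-2})$, so their integrals vanish. Therefore
$$\begin{aligned}V_{i+1}-V_i&=-\frac1{2\pi}\int\big[\operatorname{tr}(\Gamma M^HM)+2\operatorname{Re}\operatorname{tr}((\Gamma-I)DM)\big]d\omega\\&\le-\tfrac89\|M_i\|_2^2+\tfrac29\|D_i\|_2\|M_i\|_2 .\end{aligned}\tag{19}$$

Next, (16) and (17) give
$$D_{i+1}+D_{i+1}^H=(I-S_i)^H(\tilde N_i^H\tilde N_i-N_i^HN_i)(I-S_i),\qquad N_i-\tilde N_i=M_i\tilde C_i^{-1}.$$
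The functions $D_{i+1}$ and $D_{i+1}^H$ are orthogonal in $L^2$. Hence
$$\|D_{i+1}\|_2\le\frac{2\cdot1.021^2\cdot1.059}{\sqrt2}\|M_i\|_2\le2\|M_i\|_2 .$$
For $i\ge2$, inequality (19) now yields
$$V_{i+1}-V_i\le-\tfrac23\|M_i\|_2^2+\tfrac29\|M_{i-1}\|_2^2 .$$
Since $V_i\ge0$, the series $\sum\|M_i\|_2^2$ converges. Thus $\|N_i-\tilde N_i\|_2\to0$. By (18), the measure of $\{\omega:\|N_i(j\omega)\|>0.06\}$ tends to zero.

We claim that
$$\|N_i\|_\infty\le0.07\quad\text{for all large }i.\tag{20}$$
The functions $F_i^+=F(L_i,K^*)=(W_iC_i^{-1})^{-1}$ lie in one finite-dimensional space of bounded continuous functions. By (17), $\|F_i^+\|^2=1/(1-\|N_i\|^2)$ at each frequency.

Suppose that (20) fails along a subsequence. A further subsequence of $F_i^+/\|F_i^+\|_\infty$ converges uniformly to a function of supremum norm one. There is then a fixed interval on which $\|F_i^+\|^2>1/(1-0.06^2)$ for all large $i$ in this subsequence. This contradicts the statement about measures and proves (20).

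### B.5 The cost

Take $i$ as in (20), and put $\theta=0.07$, $X=P_i-P^*$, $\Delta=K_i-L_i$ and $A_*=A-BK^*$. Equation (3) becomes
$$A_*^TX+XA_*-XBB^TX+\Delta^T\Delta=0 .$$
Let $x^\circ$ be the trajectory from $x_0$ under the gain $L_i$. Differentiating $x^{\circ T}Xx^\circ$ and $Xx^\circ$ gives
$$x_0^TXx_0=\|\Delta x^\circ\|_2^2+\|B^TXx^\circ\|_2^2,\qquad Xx^\circ(t)=\int_t^\infty e^{A_*^T(t'-t)}\Delta^T\Delta x^\circ(t')\,dt' .$$
The second identity implies $\|B^TXx^\circ\|_2\le\|\Delta T_{K^*}\|_\infty\|\Delta x^\circ\|_2$. The function $\Delta T_{K^*}=-N_iF_i^+$ has supremum norm at most $\theta/\sqrt{1-\theta^2}$. Together with the first identity, this yields
$$\|B^TXx^\circ\|_2^2\le\theta^2x_0^TXx_0 .$$

Let $x$ be the trajectory from $x_0$ under $K_{i+1}$. In Laplace transforms, $x=x^\circ-T_{L_i}Z_ix$, and so
$$(K_{i+1}-K^*)x=B^TXx^\circ+W_iC_i^{-1}Z_ix .$$
By (14), $\|Z_ix\|_2^2\le\delta^2x_0^TP_{i+1}x_0$. With $r_i=\sqrt{\rho(K_i)-1}$, we conclude that
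$$r_{i+1}\le\theta r_i+\delta\sqrt{1+r_{i+1}^2}\le\theta r_i+\delta(1+r_{i+1}).$$
Therefore $\limsup r_i\le\delta/(1-\theta-\delta)\le\delta/0.92$, which proves (ii).

### B.6 Evaluation errors

Append $n$ zero columns to $B$, give the new inputs unit weight, and use the state weight $(1-\varepsilon)I$. Put $E_i=(\varepsilon I+\Xi_i)^{1/2}$.

In the enlarged problem, the gain $[K_i^T\ E_i]^T$ has the exact cost matrix $\tilde P_i$. These gains form an orbit of Algorithm 2 in which the error has $ux$ block $[0\ E_{i+1}]^T$ and zero diagonal blocks. The errors have level $\delta$ with
$$\delta^2=\frac{2\varepsilon}{1-\varepsilon}\le\frac{10^{-4}}n .$$
The optimal cost matrix of the enlarged problem is at most $P^*$, and $\tilde P_i\ge(1-\varepsilon)P_{K_i}$. Part (ii) therefore shows that all $K_i$ are stabilizing and that
$$\limsup\rho(K_i)\le\frac{1+1.2\,\delta^2}{1-\varepsilon}\le1+4\varepsilon .$$
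This proves (i). ∎
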